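\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\size}{\mathrm{size}}

\title{Graded Taylor Models and the Depth Complexity of\\ Complete Neural Network Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-bound verification of neural networks relies on certified smoothness constants. These can be exponential in the depth $L$ even when every layer is in fact a nonexpansive function of the input. We determine the computational cost of closing this gap. Consider networks with $n$ inputs, polynomial width, bounded spectral norms, and a piecewise analytic activation, and let $\Lambda$ be the largest true Lipschitz constant from the input to a layer. We give a complete verifier that is not told $\Lambda$ and runs in time $\Lambda^n2^{O(n\phi(L))}\poly(\size)$. Here $\phi(L)=L$ if the activation has a corner, $\phi(L)=\sqrt{L\log L}$ if it is continuously differentiable but not analytic, and $\phi(L)=\sqrt L$ if it is analytic. Under the Exponential Time Hypothesis, each rate is optimal for every activation in its class, already for $\Lambda=1$ and constant tolerance. Thus one continuous derivative makes verification subexponential in depth, finitely many further derivatives leave the rate unchanged, and analyticity removes the logarithm. The main tool is a hierarchy of end-to-end Taylor models in which terms of higher order are evaluated on coarser models.
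\end{abstract}

\section{Introduction}
A network that is used in a safety-critical system has to be robust, and its robustness has to be proved. The basic computational task is to bound
\[
f^*=\max_{x\in\X}f(x)
\]
from above, to a prescribed tolerance, for a network $f$ and an input box $\X\subset\R^n$. Input-space branch-and-bound methods do so by splitting $\X$ until a local model of $f$ is provably accurate on each piece. Entesari and Fazlyab \cite{hitab} recently arranged such models in a hierarchy of orders zero, one, and two. The remainders are controlled by the Lipschitz constants $L_f$, $L_{\nabla f}$, and $L_{\nabla^2f}$, which are bounded layer by layer.

Depth is the main obstacle to this approach. Suppose each layer can expand distances by a constant factor. The certified constants may then be as large as $2^{\Theta(L)}$, which leads to $2^{\Theta(nL)}$ pieces. The network itself may be far better behaved. If a verifier could take the true Lipschitz constant $\Lambda$ on trust, about $\Lambda^n$ evaluations would suffice at constant tolerance. A sound verifier cannot do this, since it must exclude a narrow peak between its sample points.

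We ask how much this need for proof costs, and how much of the cost is removed by each additional derivative of the activation. Table~\ref{tab:main} gives the answer.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Activation & Examples & Verification time\\
\midrule
Has a corner & ReLU, leaky ReLU, hard tanh & $2^{\Theta(nL)}$\\
$C^1$, not analytic & ELU, softsign, Huberized ReLU & $2^{\Theta(n\sqrt{L\log L})}$\\
Analytic & tanh, sigmoid, softplus, SiLU, GELU & $2^{\Theta(n\sqrt L)}$\\
\bottomrule
\end{tabular}
\caption{Cost of soundly verifying a network whose layers are nonexpansive functions of the input. The lower bounds assume the Exponential Time Hypothesis (ETH).}
\label{tab:main}
\end{table}

\paragraph{Contributions}
The classification is stated as Theorem~\ref{thm:main}. It has three components.
\begin{itemize}
\item \textbf{A graded hierarchy of Taylor models.} Where all layers stay within about $2^{-\ell}$ of reference values, an analytic network agrees to $\Theta(L)$ bits with a polynomial of degree $2^{O(1+L/\ell)}$, whatever its width. A rational counterpart holds for $C^1$ activations.
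\item \textbf{A complete verifier that is subexponential in depth.} The models certify their own region of validity, so they can be used in branch-and-bound without any assumption on the true Lipschitz constant. For analytic activations they also determine $L_f$, $L_{\nabla f}$, and $L_{\nabla^2f}$ on $\X$ to exponentially small error.
\item \textbf{Matching lower bounds for every activation.} We hide a satisfiability search inside signals of very small amplitude. The smoothness of the activation determines how many layers each searched bit requires.
\end{itemize}

\subsection{Related Work}
\paragraph{Verification of Smooth Networks}
End-to-end bounds of orders zero, one, and two were developed in \cite{reachlip}, \cite{sharifi}, and \cite{hitab}. They draw on certified Lipschitz and curvature estimates such as \cite{lipsdp,singla}; third-derivative bounds also appear in \cite{wei}. Other verifiers propagate linear relaxations \cite{genbab} or Taylor models \cite{makino,verisig} through the layers. Our models are Taylor models in the sense of \cite{makino}, except that several accuracies are propagated together. We know of no earlier complete verifier with a guarantee subexponential in depth for the networks in Table~\ref{tab:main}.

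\paragraph{Complexity of Verification}
ReLU verification is NP-complete \cite{katz}, even for narrow networks with one input \cite{fractal}. ETH lower bounds in terms of input dimension and depth are given in \cite{froese}. The first row of Table~\ref{tab:main} is close to these results and is included for comparison. Bournez, Cohen, and Wurm \cite{iterated} prove NP-completeness with a tolerance for all common smooth activations, so NP-completeness does not distinguish the three rows. Our reductions use known devices: folding maps \cite{telgarsky16}, extraction of logarithmically many bits per layer \cite{bartlett}, and emulation of the identity, the square, and ReLU by finite differences \cite{kidger,zhang}. What we add is the depth accounting under bounded weights, while keeping all layers nonexpansive.

\paragraph{Approximation of Long Compositions}
At scale $2^{-\ell}$, a smooth map remains nearly affine for about $\ell$ iterations. This observation underlies Yomdin's local entropy estimates for analytic maps \cite{yomdin} and their extensions \cite{bly,bn}, which are counting results in fixed state dimension. We use it to construct explicit models at arbitrary width. For nonanalytic activations we also use Newman's rational approximation of $|x|$ \cite{newman}. Telgarsky \cite{telgarsky17} applied it to ReLU networks and obtained degrees exponential in the depth.

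\section{Background and Problem Statement}
Norms are Euclidean or spectral unless indicated, and logarithms have base two. We consider networks
\[
z^1(x)=W^1x+b^1,\qquad z^{t+1}(x)=W^{t+1}\sigma(z^t(x))+b^{t+1},\qquad f(x)=z^L(x)\in\R,
\]
with $L\ge2$ and $\|W^t\|\le\kappa$. Every layer, including the input, has at most $N$ coordinates. The parameters are rational, and $\size$ denotes their total bit length. We take $\X=[-1,1]^n$; another box can be absorbed into the first layer. The \emph{true gain} of the network is
\[
\Lambda=\max\Bigl\{1,\ \max_{t\le L}\ \sup_{x\ne x'\in\X}\frac{\|z^t(x)-z^t(x')\|}{\|x-x'\|}\Bigr\}.
\]

\begin{definition}
A continuous, nonaffine $\sigma:\R\to\R$ is \emph{regular} if finitely many rational breakpoints divide $\R$ into closed intervals with the following property. For some $r_0>0$, the restriction of $\sigma$ to each interval extends holomorphically, with bounded derivative, to the complex $r_0$-neighborhood of that interval. The extension can be evaluated at rational complex points to error $2^{-b}$ in time polynomial in $b$ and the length of the point. The \emph{order} $k$ of $\sigma$ is the least integer such that $\sigma^{(k)}$ has a jump. If there is none, then $\sigma$ is analytic and $k=\infty$.
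\end{definition}

All activations in Table~\ref{tab:main} are regular (ELU is taken with parameter one). A regular activation has a finite Lipschitz constant $L_\sigma$, and its Taylor coefficients can be computed in polynomial time from Cauchy's formula. Define
\[
\phi(L)=\begin{cases}L,&k=1,\\ \sqrt{L\log L},&2\le k<\infty,\\ \sqrt L,&k=\infty.\end{cases}
\]

An algorithm is \emph{sound} if every number $\bar f$ that it returns satisfies $\bar f\ge f^*$, whatever the value of $\Lambda$. Algorithms are deterministic, and time is measured in bit operations. ETH \cite{eth} asserts that for some $c_0>0$, 3-SAT with $V$ variables cannot be decided in time $O(2^{c_0V})$.

If $\kappa L_\sigma\le1$, the product of the layer norms already certifies $L_f\le\kappa$, and depth causes no difficulty. Our main result covers every other value of $\kappa$.

\begin{theorem}\label{thm:main}
Fix a regular activation $\sigma$ and a bound $\kappa>1/L_\sigma$. There are constants $C,c,\varepsilon_0>0$, independent of $n$ and $L$, such that the following hold for networks with $N\le L^4$.
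\begin{enumerate}
\item[(i)] Given a network and $\varepsilon\in[2^{-L},1]$, but not $\Lambda$, one can compute $\bar f\in[f^*,f^*+\varepsilon]$ in time
\[
\Lambda^n\,2^{Cn\phi(L)}\poly(\size).
\]
\item[(ii)] Assume ETH and fix any $n\ge1$. No sound algorithm returns $\bar f\le f^*+\varepsilon_0$ within time $2^{cn\phi(L)}\poly(\size)$ on all networks with $n$ inputs and $\Lambda=1$.
\end{enumerate}
\end{theorem}

Any larger constant may replace the exponent $4$. Part (ii) also applies to incomplete verifiers, since the algorithm may give up whenever $\Lambda>1$.

\section{Hierarchy of Graded Taylor Models}\label{sec:models}
Substituting one Taylor polynomial into another multiplies their degrees, so direct composition gives a degree exponential in $L$. Near a reference value, however, different terms need their arguments to different accuracies. At scale $2^{-\ell}$, an error that enters the linear term of a layer loses $O(1)$ bits. An error that enters the term of order $j$ is damped by about $(j-1)\ell$ bits. The term of order $j$ can therefore be evaluated on a much coarser model.

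Let $A\ge1$ be a sufficiently large integer depending only on $\sigma$. For the upper bounds we may assume that $\kappa$ is a positive integer. Given $\varepsilon\in(0,1]$ and an integer $\ell\ge1$, set
\[
G=4A\kappa,\qquad \gamma=2^{-\ell},\qquad \rho=\frac{\gamma}{8A},\qquad
P=\Bigl\lceil\frac{L\log G+\log(8/\varepsilon)}{\ell}\Bigr\rceil,\qquad \zeta=\frac{\rho\gamma^P}{2N}.
\]
Fix rational reference vectors $c^1,\dots,c^L$ and write $u^t(x)=z^t(x)-c^t$. For each layer $t$ and each integer \emph{grade} $p\le P$, we construct a model $Y^t_p$ of $u^t$ with error budget
\[
e_{t,p}=\rho\,G^t\gamma^p .
\]
Call $(t,p)$ \emph{active} if $e_{t,p}<\rho$. Grades $p\le0$ are never active. Grade $P$ is always active, because $e_{t,P}\le\rho\varepsilon/8$. We put $Y^t_p=0$ for inactive pairs and $Y^1_p=u^1$ for active pairs $(1,p)$. The remaining models will satisfy, for every $x$ and every active $(t,p)$,
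\begin{equation}\label{eq:accuracy}
\|u^i(x)\|\le\rho\ \text{ for all } i<t\quad\Longrightarrow\quad\|Y^t_p(x)-u^t(x)\|\le e_{t,p}.
\end{equation}
The hypothesis concerns only earlier layers, which allows it to be checked one layer at a time.

Below, $s^t_j$ is a rational vector within $\zeta$ of $\sigma^{(j)}(c^t)/j!$ in each coordinate, and $\odot$ denotes coordinatewise operations. An unqualified $\poly$ is a polynomial in $\size$, $P$, $\ell$, and the bit length of the references, with an exponent independent of $n$.

\subsection{Activations with a Corner}
Near a corner the nonlinear part of $\sigma$ is as large as the linear part at every scale, and no damping occurs. We use the zeroth-order bound $L_f\le G^L$. Evaluating $f$ on a grid of $O(\sqrt n\,G^L/\varepsilon)^n$ points proves Theorem~\ref{thm:main}(i) for $k=1$.

\subsection{Continuously Differentiable Activations}
Let $2\le k<\infty$. Then $|\sigma'|\le A$ and $\sigma'$ is $A$-Lipschitz. Hence the remainder
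\[
E_c(u)=\sigma(c+u)-\sigma(c)-\sigma'(c)u
\]
is $2A\rho$-Lipschitz on $[-2\rho,2\rho]$. Appendix~\ref{app:rational} constructs a rational function $R_c$ of degree at most $d=O(\log^2(1/\zeta))$ that is within $\zeta$ of $E_c$ on this interval. For active $(t+1,p)$ define
\begin{equation}\label{eq:rational}
Y^{t+1}_p=b^{t+1}-c^{t+1}+W^{t+1}\Bigl(s^t_0+s^t_1\odot Y^t_p+R_{c^t}\bigl(Y^t_{p-1}\bigr)\Bigr),
\end{equation}
where $R_{c^t}$ acts coordinatewise.

\begin{proposition}[Rational models]\label{prop:rational}
The models \eqref{eq:rational} satisfy \eqref{eq:accuracy}. Each is a vector of rational functions of degree at most $D=(1+NdL)^P$, with a common denominator that is positive on $\R^n$. The coefficients have $D\cdot\poly$ bits and can be computed in time $D^{O(n)}\poly$.
\end{proposition}
The proof is in Appendix~\ref{app:rational}.

\subsection{Analytic Activations}
For $k=\infty$ we assign a separate grade to every term of the Taylor series. For active $(t+1,p)$ define
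\begin{equation}\label{eq:polynomial}
Y^{t+1}_p=b^{t+1}-c^{t+1}+W^{t+1}\Bigl(s^t_0+\sum_{j=1}^{p}s^t_j\odot\bigl(Y^t_{p+1-j}\bigr)^{\odot j}\Bigr).
\end{equation}
The $j$th power multiplies the degree by $j$, while descending $j-1$ grades divides the degree bound by $2^{j-1}\ge j$. The bound at a fixed grade therefore does not grow from layer to layer.

\begin{proposition}[Polynomial models]\label{prop:polynomial}
The models \eqref{eq:polynomial} satisfy \eqref{eq:accuracy}. They are polynomials of degree at most $D=2^P$. The coefficients have $D\cdot\poly$ bits and can be computed in time $D^{O(n)}\poly$.
\end{proposition}
The proof is in Appendix~\ref{app:polynomial}.

\section{Integration of Components: The Verification Algorithm}
To optimize the models we use the following result \cite[Chapter 13]{bpr}. Given $m$ integer polynomials in $n$ variables, of degree at most $D\ge2$ and with $\tau$-bit coefficients, one can list all their sign patterns on $\R^n$ in time $(mD)^{O(n)}\tau^{O(1)}$. The procedure gives a real algebraic sample point for each pattern. Approximating a sample point to $b$ bits costs a further factor $b^{O(1)}$. We call this procedure \emph{sign enumeration}.

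Algorithm~\ref{alg:main} splits a cube only when the models fail to certify the hypothesis of \eqref{eq:accuracy}.

\begin{algorithm}[h]
\caption{Branch-and-Bound with Graded Taylor Models}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} network with $k\ge2$, tolerance $\varepsilon$, scale parameter $\ell$
\STATE \textbf{Initialize:} queue $\gets\{\X\}$, $\bar f\gets-\infty$
\WHILE{the queue is nonempty}
\STATE Remove a cube $Q$, with center $x_c$
\STATE Compute rational $c^t$ with $\|c^t-z^t(x_c)\|\le\rho/8$ for all $t$
\STATE Build the models by \eqref{eq:rational} or \eqref{eq:polynomial}
\IF{$\|Y^t_P(x)\|\le\rho/2$ for all $x\in Q$ and $t\le L$}
\STATE Find $y\in[\max_QY^L_P,\ \max_QY^L_P+\varepsilon/2]$ by bisection
\STATE $\bar f\gets\max\{\bar f,\ c^L+y+\varepsilon/8\}$
\ELSE
\STATE Add the $2^n$ half-size subcubes of $Q$ to the queue
\ENDIF
\ENDWHILE
\STATE \textbf{Return:} $\bar f$
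\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
Algorithm~\ref{alg:main} returns $\bar f\in[f^*,f^*+\varepsilon]$. It visits at most $2(8\Lambda\sqrt n/\rho)^n$ cubes and spends time $(nD)^{O(n)}\poly$ on each.
\end{theorem}

The proof is in Appendix~\ref{app:algorithm}. Increasing $\ell$ creates more cubes and lowers the degree on each of them. In the setting of Theorem~\ref{thm:main}, take $\ell=\lceil\phi(L)\rceil$. Then $P=O(L/\ell)$ and $d=O(L^2)$, so
\[
\log D=O(L/\ell)\quad\text{if }k=\infty,\qquad \log D=O\bigl((L/\ell)\log L\bigr)\quad\text{if }2\le k<\infty.
\]
In both cases $\log D=O(\phi(L))$. Since $\log n=O(\log L)$, this proves Theorem~\ref{thm:main}(i).

The same models recover the constants on which the hierarchy of \cite{hitab} is built. Write $\|\nabla^jf(x)\|=\max_{\|w\|=1}|\nabla^jf(x)[w,\dots,w]|$. For $j=1,2,3$, the maximum of this norm over $\X$ is the least valid value of $L_f$, $L_{\nabla f}$, and $L_{\nabla^2f}$ on $\X$.

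\begin{corollary}\label{cor:constants}
In the setting of Theorem~\ref{thm:main}(i), let $\sigma$ be analytic and fix $j\ge1$. Then $\max_\X\|\nabla^jf\|$ can be computed to additive error $\varepsilon$ in time $\Lambda^n2^{O(n\sqrt L)}\poly(\size)$.
\end{corollary}

A network can have a large gain on a thin set, such as a decision boundary. The subexponential rates survive if the number of distinguishable hidden states remains polynomial. Let $S(\delta)$ be the largest number of inputs in $\X$ whose pairwise distances $\max_t\|z^t(x)-z^t(x')\|$ all exceed $\delta$.

\begin{proposition}\label{prop:packing}
For $k\ge2$, a bound $\bar f\in[f^*,f^*+\varepsilon]$ can be computed in time $(S(\rho/4)\,nLD)^{O(n)}\poly$, without knowledge of $S$. In the setting of Theorem~\ref{thm:main}(i), this is $2^{O(an\phi(L))}\poly(\size)$ whenever $a\ge1$ and $S(\delta)\le(L/\delta)^a$ for all $\delta\le1$.
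\end{proposition}

For example, the scalar network $z^1=x$, $z^{t+1}=2\tanh z^t$ has $\Lambda=2^{L-1}$. Its layers are increasing functions with values in $[-2,2]$, so $S(\delta)\le1+4L/\delta$. The last two results are proved in Appendices~\ref{app:constants} and~\ref{app:packing}.

\begin{remark}
The upper bounds remain valid if some neurons use the identity as their activation, since all nonlinear terms then vanish for those neurons. They therefore apply to residual networks and to unrolled linear plants under neural feedback. For a fixed plant and a fixed tanh controller, verification over $T$ steps takes time $\Lambda^n2^{O(n\sqrt T)}$, where $n$ is the dimension of the initial box.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}
The reduction has two steps. We first build a circuit that decodes a truth assignment from $x$ and checks a formula. We then run this circuit inside a network at such a small amplitude that its oscillations do not affect the true gain.

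For $\psi(y)=y_+=\max\{y,0\}$ or $\psi(y)=y^2$, a \emph{$\psi$-circuit} is a composition of rational \emph{stages}
\begin{equation}\label{eq:stage}
y\longmapsto M_0y+m_0+M_2\,\psi(M_1y+m_1).
\end{equation}
The \emph{sensitivity} of a stage is $1+\|M_0\|_\infty+\|M_2\|_\infty\|M_1\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum. Given $K\ge\max\{n,2\}$, put
\[
v=K\lceil\log K\rceil\ \text{ if }\psi(y)=y_+,\qquad v=K\ \text{ if }\psi(y)=y^2.
\]
This is the number of bits decoded from each input coordinate.

\begin{lemma}[Circuits]\label{lem:circuit}
From a 3-CNF formula with at most $nv$ variables and no repeated clauses, one can construct in time $K^{O(1)}$ a $\psi$-circuit $F:\X\to[0,1]$ with $O(K)$ stages and the following properties.
\begin{enumerate}
\item[(a)] All dimensions are $O((nv)^3)$, and all entries are bounded by $K^{O(1)}$. On $\X$, all states lie in $[-1,1]$ and all arguments of $\psi$ lie in $[-2,2]$. The product of the sensitivities is $2^{O(v)}$.
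\item[(b)] If the formula is satisfiable, then $\max_\X F\ge9/16$.
\item[(c)] The last stage is a single gate, $F=\omega\psi(\alpha)$. If the formula is unsatisfiable, then throughout $\X$ we have $\alpha\le-K^{-O(1)}$ when $\psi(y)=y_+$, and $|\alpha|\le e^{-K^2}$ when $\psi(y)=y^2$.
\end{enumerate}
\end{lemma}

We run the circuit at amplitude $\nu=2^{-\Theta(v)}$. A corner acts at full strength at this amplitude. A differentiable activation produces a nonlinear response of size $O(\nu^2)$, and bounded weights need $\Theta(v)$ layers to amplify that response back to size $\nu$. A jump in any derivative still lets the network emulate $y_+$ and decode $\log K$ bits per stage. For analytic activations we emulate the square and decode one bit in a constant number of stages.

\begin{lemma}[Embedding]\label{lem:embed}
Fix $\sigma$ and $\kappa>1/L_\sigma$. Let $\psi(y)=y^2$ if $k=\infty$, and $\psi(y)=y_+$ otherwise. There is a rational $\lambda_0>0$ such that, for each $n$ and all large $K$, the circuit of Lemma~\ref{lem:circuit} can be converted in time $K^{O(1)}$ into a network with
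\[
\|W^t\|\le\kappa,\qquad N\le L^4,\qquad\phi(L)=O(v).
\]
If the formula is satisfiable, then $f^*\ge\lambda_0/4$. Otherwise $f^*\le\lambda_0/10$ and $\Lambda=1$. Both $\lambda_0$ and the implied constants are independent of $n$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:circuit} and~\ref{app:embed}.

To deduce Theorem~\ref{thm:main}(ii), set $\varepsilon_0=\lambda_0/10$ and suppose that the algorithm in question exists for some $n$. Given a formula with $V$ variables, $V$ large, choose the least $K$ with $nv\ge V$. Then $nv\le2V$. Run the algorithm on the network of Lemma~\ref{lem:embed} for its allotted time. If the formula is unsatisfiable, it returns $\bar f\le\lambda_0/5$. If the formula is satisfiable, soundness forbids such an answer. This decides 3-SAT in time $2^{O(cV)}\poly(V)$, with an implied constant independent of $n$. For small enough $c$ this contradicts ETH.

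\section{Conclusion}
We determined, under ETH and up to constant factors in the exponent, the cost of verifying a deep network whose layers are nonexpansive functions of its input. Regular activations fall into exactly three classes. The upper bounds come from propagating a hierarchy of Taylor models and feeding coarse models to terms of high order. The lower bounds show that no other sound method achieves a better rate.

\noindent\textbf{Limitations and Future Work.}
The true gain concerns all layers, so robustness of the output alone does not give our running times. The hard instances have polynomial width and untied weights, and the optimal rates for bounded width or for one fixed feedback loop remain open. Our results are asymptotic, and we have not implemented the algorithm. A practical version would replace sign enumeration by a cheaper polynomial relaxation.

\appendix
\section{Proofs}

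\subsection{Proof of Proposition \ref{prop:rational}}\label{app:rational}
\begin{proof}
\emph{Construction of $R_c$.} We use Newman's approximation with dyadic nodes. For an integer $b\ge1$ let
\[
\pi(y)=\prod_{i=0}^b(y+2^{-i})^b,\qquad r(y)=y\,\frac{\pi(y)-\pi(-y)}{\pi(y)+\pi(-y)}.
\]
The function $r$ is even, and its denominator is positive on $\R$. If $0\le y\le2^{-b}$, then $0\le\pi(-y)\le\pi(y)$, so $0\le r(y)\le y$. If $2^{-b}\le y\le1$, some node is within a factor two of $y$, so $|\pi(-y)/\pi(y)|\le3^{-b}$. In both cases $|r(y)-y|\le2^{1-b}$. Thus $r$ approximates $|y|$ on $[-1,1]$ to error $2^{1-b}$ with degree $O(b^2)$.

For large $A$, the interval $[c-2\rho,c+2\rho]$ has length at most $\min\{1,r_0/2\}$ and contains at most one breakpoint. If it contains none, approximate $\sigma$ by its Taylor polynomial at $c$. Otherwise let $\beta$ be the breakpoint, and let $\sigma_\pm$ be the extensions of the adjacent pieces. On the interval,
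\[
\sigma(z)=\frac{\sigma_+(z)+\sigma_-(z)}2+|z-\beta|\,\frac{\sigma_+(z)-\sigma_-(z)}{2(z-\beta)}.
\]
Both fractions are holomorphic and bounded for $|z-\beta|<r_0$. Replace them by Taylor polynomials of degree $O(\log(1/\zeta))$ with rounded coefficients, and replace $|z-\beta|$ by $r(z-\beta)$ with $b=O(\log(1/\zeta))$. In either case, subtracting a rounded copy of $\sigma(c)+\sigma'(c)u$ gives $R_c$. It has a positive denominator and is computed in time $\poly$.

\emph{Accuracy.} We prove \eqref{eq:accuracy} by induction on $t$. It is trivial for $t=1$. Suppose that $\|u^i(x)\|\le\rho$ for all $i\le t$. Then, at the point $x$,
\begin{equation}\label{eq:allgrades}
\|Y^t_q-u^t\|\le\min\{\rho,e_{t,q}\}\quad\text{and}\quad\|Y^t_q\|\le2\rho\qquad\text{for every integer }q\le P.
\end{equation}
For active pairs this follows from the induction hypothesis. For inactive pairs it follows from $Y^t_q=0$ and $\rho\le e_{t,q}$. The true signal satisfies
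\[
u^{t+1}=b^{t+1}-c^{t+1}+W^{t+1}\bigl(\sigma(c^t)+\sigma'(c^t)\odot u^t+E_{c^t}(u^t)\bigr).
\]
Subtract this from \eqref{eq:rational}. Replacing $s^t_0$, $s^t_1$, and $R_{c^t}$ by their exact counterparts costs at most $3\zeta$ per coordinate, so
\[
\|Y^{t+1}_p-u^{t+1}\|\le\kappa\bigl(Ae_{t,p}+2A\rho\,e_{t,p-1}+3\sqrt N\zeta\bigr).
\]
We have $2A\rho\,e_{t,p-1}=e_{t,p}/4$ and $3\sqrt N\zeta\le\frac32e_{t,p}$. The right side is therefore at most $4A\kappa\,e_{t,p}=e_{t+1,p}$.

\emph{Size.} Write $Y^t_p$ with integer polynomial numerators over a common positive denominator. Let $D_{t,p}$ bound their degrees, and let $H_{t,p}$ bound the logarithms of their sums of absolute coefficients. Each coordinate of $R_{c^t}(Y^t_{p-1})$ has degree at most $dD_{t,p-1}$ and a positive denominator. Multiplying the denominators together gives
\[
D_{t+1,p}\le D_{t,p}+NdD_{t,p-1},\qquad H_{t+1,p}\le H_{t,p}+NdH_{t,p-1}+\poly.
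\]
By induction, $D_{t,p}\le(1+Ndt)^p$ and $H_{t,p}\le t(1+Ndt)^p\poly$ for $p\ge0$. There are at most $LP$ nonzero models, and each polynomial has at most $(D+1)^n$ monomials. This gives the time bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:polynomial}}\label{app:polynomial}
\begin{proof}
Take $A\ge1/r_0$ to be an upper bound for $|\sigma'|$ on the strip $|\operatorname{Im}z|<r_0$. Cauchy's estimate gives $|\sigma^{(j)}(c)|/j!\le A^j$ for real $c$ and $j\ge1$. The Taylor series at $c$ converges to $\sigma(c+u)$ for $|u|\le\rho$.

As before, we argue by induction on $t$, and \eqref{eq:allgrades} holds at any point with $\|u^i\|\le\rho$ for $i\le t$. The map $y\mapsto y^j$ is $j(2\rho)^{j-1}$-Lipschitz on $[-2\rho,2\rho]$. Hence, for every $j\ge1$,
\[
\bigl\|(Y^t_{p+1-j})^{\odot j}-(u^t)^{\odot j}\bigr\|\le j(2\rho)^{j-1}e_{t,p+1-j}=j(4A)^{1-j}e_{t,p}.
\]
For $j>p$ we have $Y^t_{p+1-j}=0$, so this estimate also covers the terms omitted from \eqref{eq:polynomial}. Rounding the coefficients contributes at most $\zeta\sum_{j\ge0}(2\rho)^j\le2\zeta$ per coordinate. Therefore
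\[
\|Y^{t+1}_p-u^{t+1}\|\le\kappa\Bigl(A\sum_{j\ge1}j4^{1-j}\,e_{t,p}+2\sqrt N\zeta\Bigr)
\le\kappa\Bigl(\frac{16A}9+1\Bigr)e_{t,p}\le e_{t+1,p}.
\]

Since $j2^{p+1-j}\le2^p$, induction gives $\deg Y^t_p\le2^p$. Let $H\ge2$ be an integer that is a common denominator for the coefficients of $u^1$ and of the recursion \eqref{eq:polynomial}, and that bounds their absolute sum in each coordinate. We can choose $\log H=\poly$. The same induction shows that $H^{t2^p}Y^t_p$ has integer coefficients, and that the absolute coefficients of each coordinate of $Y^t_p$ sum to at most $H^{t2^p}$. This proves the bound on bit length. The time bound follows by counting monomials.
\end{proof}

\subsection{Proof of Theorem \ref{thm:algorithm}}\label{app:algorithm}
\begin{proof}
Fix a point $x_c$, references with $\|c^t-z^t(x_c)\|\le\rho/8$, and the resulting models. Define
\[
U=\{x\in\X:\|Y^t_P(x)\|\le\rho/2\text{ for all }t\le L\}.
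\]
We claim that
\begin{align}
x\in U&\ \Longrightarrow\ |f(x)-c^L-Y^L_P(x)|\le\varepsilon/8,\label{eq:sound}\\
x\in\X,\ \max_t\|z^t(x)-z^t(x_c)\|\le\rho/4&\ \Longrightarrow\ x\in U.\label{eq:complete}
\end{align}
For \eqref{eq:sound}, suppose $\|u^i(x)\|\le\rho$ for $i<t$. Then \eqref{eq:accuracy} gives $\|u^t(x)\|\le\rho/2+\rho/8\le\rho$. By induction the hypothesis of \eqref{eq:accuracy} holds at every layer, and $t=L$ gives the claim. For \eqref{eq:complete}, we have $\|u^t(x)\|\le3\rho/8$ for all $t$, so \eqref{eq:accuracy} gives $\|Y^t_P(x)\|\le\rho/2$.

The algorithm accepts $Q$ exactly when $Q\subseteq U$. By \eqref{eq:sound}, its bound for an accepted cube lies in $[\max_Qf,\max_Qf+\varepsilon]$. By \eqref{eq:complete}, every cube of Euclidean radius at most $\rho/(4\Lambda)$ is accepted. A cube at depth $i$ has radius $2^{-i}\sqrt n$, so it is visited only if $2^i\le8\Lambda\sqrt n/\rho$. Summing $2^{ni}$ over these depths bounds the number of cubes. The accepted cubes cover $\X$, which proves correctness.

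The references come from a forward pass with $O(L\log G+\ell+\log N)$ fractional bits. The center has polynomial bit length because $\Lambda\le G^L$. After clearing the positive denominator, the test for each layer is a sign enumeration with $2n+1$ polynomials of degree at most $2D$. So is each of the $O(\log(2/\varepsilon))$ bisection steps. This gives the time per cube.
\end{proof}

\subsection{Proof of Corollary \ref{cor:constants}}\label{app:constants}
\begin{proof}
Run Algorithm~\ref{alg:main} with tolerance $\eta=2^{-C_1L}$ and $\ell=\lceil\sqrt{C_1L}\rceil$, for a large constant $C_1$. Until $C_1$ is fixed, implied constants do not depend on it. We have $j\le D=2^{O(\sqrt{C_1L})}$. Since $\Lambda\le G^L$, every accepted cube $Q$ has side at least $2^{-O(L)-\ell}$. For large $C_1$ this exceeds $h=\eta^{1/(j+1)}$.

A complex perturbation of $x$ of norm at most $G^{-L}/(2A)$ keeps all pre-activations in the strip of analyticity and changes $f$ by at most one. Cauchy's estimate along lines gives $\|\nabla^{j+1}f\|\le2^{O(L)}$.

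Fix $x\in Q$ and a subcube of $Q$ of side $h$ containing $x$. Let $T_x$ be the Taylor polynomial of $f$ at $x$ of degree $j$. By \eqref{eq:sound}, the polynomial $T_x-c^L-Y^L_P$ is bounded on this subcube by $\eta+2^{O(L)}(\sqrt nh)^{j+1}$. Markov's inequality states that differentiating a polynomial of degree at most $D$ on an interval of length $h$ multiplies its supremum by at most $2D^2/h$. Applying it $j$ times gives
\[
\|\nabla^jf(x)-\nabla^jY^L_P(x)\|\le\Bigl(\frac{2\sqrt nD^2}h\Bigr)^j\Bigl(\eta+2^{O(L)}(\sqrt nh)^{j+1}\Bigr)\le2^{O(L+\sqrt{C_1L})}h.
\]
Fix $C_1$ so that this is at most $2^{-L}/2$. It remains to maximize $|\nabla^jY^L_P(x)[w,\dots,w]|$ over $x\in Q$ and $\|w\|=1$, to error $\varepsilon/2$. Bisection and sign enumeration in $2n$ variables do so within the stated time.
\end{proof}

\subsection{Proof of Proposition \ref{prop:packing}}\label{app:packing}
\begin{proof}
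Maintain a list of centers, each with its set $U$ from Appendix~\ref{app:algorithm}. Use sign enumeration to find a point of $\X$ outside all these sets, add it as a new center, and repeat until none exists. By \eqref{eq:complete}, the centers have pairwise distances greater than $\rho/4$ in the metric defining $S$. There are therefore at most $S(\rho/4)$ of them, and each enumeration involves at most $LS(\rho/4)+2n$ polynomials.

A center may be algebraic, but only its rational references $c^t$ enter the models. Their bit length does not grow from round to round. Finally, maximize $c^L+Y^L_P$ over each $U$ by bisection and apply \eqref{eq:sound}. The second claim follows by taking $\ell=\lceil\phi(L)\rceil$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:circuit}}\label{app:circuit}
\begin{proof}
In each case we choose a map $\chi:[-1,1]\to[-1,1]$ and a number $\theta>0$ such that $\chi$ maps both $[\theta,1]$ and $[-1,-\theta]$ onto $[-1,1]$. Associate the variables of the formula with the numbers
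\[
\xi_{i,j}=\chi^{\circ j}(x_i),\qquad1\le i\le n,\quad0\le j<v.
\]
A literal has value $\xi_{i,j}$ or $-\xi_{i,j}$ according to its polarity. Taking successive preimages shows that every sign pattern occurs with all $|\xi_{i,j}|\ge\theta$.

Thus, if the formula is satisfiable, there is an $x$ at which every clause has a literal of value at least $\theta$. If it is unsatisfiable, then at every $x$ some clause has only nonpositive literal values, as one sees by rounding $\xi$ to signs. Let $m=O((nv)^3)$ be the number of clauses. Values needed in later stages are copied through the linear part of \eqref{eq:stage}.

\emph{The case $\psi(y)=y_+$.} Let $\chi$ be the second iterate of $y\mapsto1-2|y|$, and let $\theta=1/2$. Put $w=\lceil\log K\rceil$. For $j\le w$, the function $\chi^{\circ j}$ is piecewise affine on $[-1,1]$, with $4^j\le4K^2$ equal pieces and slopes $\pm4^j$. A single stage with $O(K^2)$ gates per input coordinate computes all these iterates. Hence $K$ stages compute all $\xi_{i,j}$. Three more stages compute
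\[
q_{\mathcal C}=\Bigl(1-2\sum_{l\in\mathcal C}l_+\Bigr)_+,\qquad F=\Bigl(1-2\sum_{\mathcal C}q_{\mathcal C}\Bigr)_+,
\]
where $l$ ranges over the literal values of the clause $\mathcal C$. At a satisfying point, all $q_{\mathcal C}$ vanish and $F=1$. For an unsatisfiable formula, some $q_{\mathcal C}$ equals one at each $x$, so the last argument is at most $-1$. By homogeneity we can divide the arguments by $O(m)$ and rescale the outputs, so that all arguments lie in $[-2,2]$. Each stage has sensitivity $K^{O(1)}$, and (a)--(c) follow.

\emph{The case $\psi(y)=y^2$.} Let $\chi$ be the third iterate of $y\mapsto2y^2-1$, so that $\chi(\cos t)=\cos8t$. Let $\theta=\cos(\pi/8)>7/8$. All $\xi_{i,j}$ are computed in $3K$ stages. Using $4yy'=(y+y')^2-(y-y')^2$, two further stages compute
\[
q_{\mathcal C}=\prod_{l\in\mathcal C}\frac{1-l}2\in[0,1].
\]
At a satisfying point, all $q_{\mathcal C}\le1/16$. For an unsatisfiable formula, some $q_{\mathcal C}\ge1/8$ at each $x$. Let $r$ be the least power of two with $2^r\ge4mK^2$, so $r=O(\log K)$. Repeated squaring computes
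\[
\bar q=\frac1m\sum_{\mathcal C}q_{\mathcal C}^{\,r},\qquad\alpha=(1-\bar q)^{16^r/4},\qquad F=\alpha^2
\]
in $O(\log K)$ stages. At a satisfying point, $\bar q\le16^{-r}$, so $\alpha\ge3/4$. For an unsatisfiable formula, $\bar q\ge8^{-r}/m$, so $0\le\alpha\le\exp(-2^r/(4m))\le e^{-K^2}$. Each stage has sensitivity $O(1)$, and (a)--(c) follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:embed}}\label{app:embed}
\begin{proof}
We first use real weights and round them at the end. Implied constants depend only on $\sigma$ and $\kappa$. Factors polynomial in $n$ are absorbed in $K^{O(1)}$, because $K\ge n$.

\emph{Amplifiers.} Choose a rational point $a$, not a breakpoint, with $\kappa|\sigma'(a)|>1$. Choose a rational $g$ with $1<g<\kappa|\sigma'(a)|$. A layer \emph{carries $y$ at scale $\lambda$} if its pre-activation is $a\mathbf 1+\lambda y$. For small $\lambda$, the function
\[
h_\lambda(y)=\frac{\sigma(a+\lambda y)-\sigma(a)}{\lambda\sigma'(a)}
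\]
satisfies $h_\lambda(y)=y+O(\lambda)$ and $h'_\lambda(y)=1+O(\lambda)$ on $[-3,3]$. If a layer carries $y$ at scale $\lambda$, then the weight matrix $g'I/\sigma'(a)$ and a suitable bias make the next layer carry $h_\lambda(y)$ at scale $g'\lambda$. This matrix has norm less than $\kappa$ for $0<g'\le g$.

We can thus raise the scale from $\lambda$ to any $\lambda'\ge g\lambda$ in $\lceil\log_g(\lambda'/\lambda)\rceil$ layers, using a common factor $g'\in[\sqrt g,g]$. The intermediate scales sum to $O(\lambda')$. If $\lambda'$ is below a small constant, the amplifier and each of its initial segments therefore act on $[-2,2]$ as $y+O(\lambda')$, with Lipschitz constant $1+O(\lambda')$. Fix a rational $\lambda_0\le1$ such that, for $\lambda'\le\lambda_0$, the error is at most $1/20$ and the Lipschitz constant is at most two.

\emph{Gates.} Put $k'=2$ if $k=\infty$, and $k'=2k-1$ otherwise. We construct a function $\psi_\lambda$ that is a constant plus a combination of $O(1)$ terms $\sigma(a'\pm\lambda y)$, with coefficients $O(\lambda^{-k'})$. On $[-3,3]$ it is $O(1)$-Lipschitz and equals $\psi+O(\lambda)$. On that interval it also satisfies
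\begin{equation}\label{eq:flat}
\psi'_\lambda(y)=O(|y|)\ \text{ if }k=\infty,\qquad\psi'_\lambda(y)=O(\lambda)\ \text{ for }y<-k\lambda\ \text{ if }k<\infty.
\end{equation}

If $k=\infty$, choose a rational $a'$ with $\sigma''(a')\ne0$, which exists because $\sigma$ is not affine. Taylor's theorem gives all the stated properties for
\[
\psi_\lambda(y)=\frac{\sigma(a'+\lambda y)+\sigma(a'-\lambda y)-2\sigma(a')}{\lambda^2\sigma''(a')}.
\]

If $k<\infty$, let $\sigma^{(k)}$ jump from $\mu_-$ to $\mu_+$ at the breakpoint $\beta$. Then $\sigma^{(k-1)}$ is Lipschitz near $\beta$, and
\[
\sigma^{(k-1)}(\beta+u)=\sigma^{(k-1)}(\beta)+\mu_-u+(\mu_+-\mu_-)u_++O(u^2).
\]
Let $\Delta(z)$ be the forward difference of $\sigma$ of order $k-1$ and step $\lambda^2$, divided by $\lambda^{2(k-1)}$. It is a weighted average of $\sigma^{(k-1)}$ over $[z,z+(k-1)\lambda^2]$, and it equals $\sigma(z)$ when $k=1$. Define
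\[
\psi_\lambda(y)=\frac1{\mu_+-\mu_-}\Bigl(\frac{\Delta(\beta+\lambda y)-\sigma^{(k-1)}(\beta)}\lambda-\mu_-h_\lambda(y)\Bigr).
\]
Averaging changes values by $O(\lambda^2)$ and does not increase Lipschitz constants. Hence $\psi_\lambda=y_++O(\lambda)$, with Lipschitz constant $O(1)$. For $y<-k\lambda$ the averaging window lies to the left of $\beta$, so $\Delta'(\beta+\lambda y)=\mu_-+O(\lambda)$. This proves \eqref{eq:flat}.

\emph{Stages.} Let $\Gamma=K^{C_2}$, $\nu=2^{-C_3v}$, and $\nu'=\nu/\Gamma$, where the integers $C_2$ and then $C_3$ are chosen large. The first layer carries $x$ at scale $\nu$. Suppose a layer carries $y$ at scale $\nu$, and put $\tilde y=h_\nu(y)$. To emulate the stage \eqref{eq:stage}, let the next layer consist of the neurons that occur in
\[
\hat y=M_0h_{\nu'}(\tilde y)+m_0+M_2\psi_{\nu'}(M_1\tilde y+m_1).
\]
Let the layer after it carry $\hat y$ at scale $(\nu')^{k'}/\Gamma$. Both weight matrices have norm at most $K^{O(1)}/\Gamma$, which is at most $\kappa/2$ for large $C_2$. An amplifier then restores the scale $\nu$. A stage uses $O(\log K+(k'-1)v)$ layers in total.

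After the last stage, amplify to scale $\lambda_0$ in $O(v)$ layers, and subtract $a$ from the final bias. The output $f$ is then $\lambda_0$ times the carried value. The depth is
\[
L=\begin{cases}O(K\log K),&k=1,\\ O(K^2\log K),&2\le k<\infty,\\ O(K^2),&k=\infty,\end{cases}
\]
so $\phi(L)=O(v)$ in every case. For large $C_3$, the last amplifier alone has at least $v$ layers. The width $O((nv)^3)$ is therefore at most $L^4$ for large $K$.

\emph{Errors and Lipschitz constants.} Compare the carried state with the state of the circuit in the maximum norm. As long as their difference is at most $\sqrt\nu$, all gate arguments lie in $[-3,3]$ and all amplifier inputs lie in $[-2,2]$. A stage of sensitivity $s$ then multiplies the error by $O(s)$ and adds $K^{O(1)}\nu$. It also multiplies the Lipschitz constant with respect to $x$ by $O(s)$.

By Lemma~\ref{lem:circuit}(a), there is a number $\Pi=2^{O(v)}$, independent of $C_3$, with the following properties. Before the last amplifier, all carried vectors and gate arguments are within $\Pi\nu$ of their values in the circuit. They are also $\Pi$-Lipschitz in $x$ in Euclidean norm. Enlarge $\Pi$ so that $\Pi\ge\max\{2^v,|\omega|\}$, and choose $C_3$ so that $\nu\le\Pi^{-4}$. Then $\Pi\nu\le\sqrt\nu$, which justifies the estimates by induction over the stages. Every layer before the last amplifier has scale at most $\nu$, so its pre-activation is $O(\Pi\nu)$-Lipschitz.

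If the formula is satisfiable, then $f^*\ge\lambda_0(9/16-\Pi\nu-1/20)>\lambda_0/3$.

Now suppose it is unsatisfiable. For large $K$ we have $F\le\nu$, so $f^*\le\lambda_0(2\Pi\nu+1/20)<\lambda_0/15$. The argument $\tilde\alpha$ of the last gate is within $\Pi\nu$ of $\alpha$. By Lemma~\ref{lem:circuit}(c), $|\tilde\alpha|\le2\Pi\nu$ if $k=\infty$, and $\tilde\alpha\le-K^{-O(1)}<-k\nu'$ otherwise. In both cases \eqref{eq:flat} gives $\psi'_{\nu'}(\tilde\alpha)=O(\Pi\nu)$. The output $\omega\psi_{\nu'}(\tilde\alpha)$ thus has Lipschitz constant $O(\Pi^3\nu)=O(1/\Pi)$. The remaining amplifiers increase this by at most a constant factor. For large $K$, every layer is therefore $\frac12$-Lipschitz on $\X$.

\emph{Rounding.} All parameters can be computed to $L^2$ fractional bits in time $K^{O(1)}$. For large $K$, rounding them to this precision preserves $\|W^t\|\le\kappa$. It changes all pre-activations on $\X$ by at most $2^{O(L)-L^2}$, so the required bounds on $f^*$ hold.

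If $k\ge2$, then $\sigma'$ is Lipschitz, and all Jacobians also change by at most $2^{O(L)-L^2}$. If $k=1$, apply the chain rule to one-sided directional derivatives. The only additional effect is that a neuron placed at $\beta$ may switch between its two slopes. Since $k'=1$, the $O(1)$ Lipschitz bound for a gate uses only $|\sigma'|\le L_\sigma$, and it is unaffected by such a switch. The finer estimate \eqref{eq:flat} was used only for the last gate in the unsatisfiable case. That neuron stays at distance at least $\nu'K^{-O(1)}\ge2^{-O(L)}$ from $\beta$, so it does not switch. Hence $\Lambda=1$ after rounding whenever the formula is unsatisfiable.
\end{proof}

\end{document}
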